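# Trainable Depth and the Cost of Freezing Layers in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many layers of a ReLU network must be task-specific when the frozen layers can be chosen freely and placed before, between and after the trainable ones. We define the *trainable depth* as the largest number of trainable weights on a path. Any network with $P$ trainable parameters and trainable depth $h$ can be rewritten exactly, with a larger frozen part, using trainable depth $k$ and at most $(2P+1)^{\lceil h/k\rceil}$ parameters. Conversely, fix any bound on the number of units downstream of trainable weights. We construct a finite family of classification tasks that is solved exactly with $3nh^2$ parameters at trainable depth $h$. On this family, every network within the bound that has $P$ parameters and trainable depth $k$ has average accuracy at most $\frac12+2\binom{P+k}{k}/\binom nh$, whatever its frozen features. For fixed $h$, a divisor $k$ of $h$, and a large enough size bound, $\Theta(n^{h/k})$ parameters are therefore necessary and sufficient. The lower bound is a worst-case result. Each task has its own input distribution, and the margin shrinks with the size bound at a rate that we do not quantify.

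## 1. Introduction

Experiments in transfer learning suggest that the layers of a convolutional network pass from GENERAL to SPECIFIC as depth increases (Yosinski et al., 2014). This has led to methods that decide which layers to freeze. Anonymous (n.d.) locates a cut-off with the projection correlation of Zhu et al. (2017). Other methods train a block at an arbitrary position (Lee et al., 2023), or a few parameters in many layers (Houlsby et al., 2019; Hu et al., 2022). All of them raise the same question. If pre-training and layer selection were both perfect, how many layers would still have to be specific?

Existing theory does not settle this question, for three reasons. First, the theory of fixed features mainly concerns a *linear* last layer (Ben-David et al., 2002; Forster, 2002; Kamath et al., 2020). Recent work has strengthened the underlying sign-rank bounds (Chornomaz et al., 2024; Bindua et al., 2026; Bun & Juvekar, 2026), but they do not cover a deep network above the trainable weights. Second, depth separations (Eldan & Shamir, 2016; Telgarsky, 2016), including the exponential hierarchy of Safran (2026), bound the *total* depth needed for one function. Frozen layers can absorb any one function. Third, constructions for tuning normalization layers or low-rank updates (Giannou et al., 2023; Zeng & Lee, 2024) show what particular schemes can express, without excluding better ones. He et al. (2026) note that a general theory of partially trainable multilayer networks is still missing.

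We give a lower bound that applies to all such schemes for ReLU networks, and a construction that matches it. The frozen features may be designed with full knowledge of the task family. Each task may choose among many networks and many sets of trainable weights, and it is credited with the best parameter values. For every prescribed bound on the number of candidates and on their downstream size, there are tasks on which reducing the trainable depth from $h$ to $k$ raises the number of parameters to the power $h/k$, unless accuracy falls to nearly one half.

Bounding the dimension of a space of monomials is a familiar device in exact arithmetic complexity (Shoup & Smolensky, 1996; Raz, 2010). The difficulty here is that a classifier needs only the right sign, on slightly more than half of the data, and its features can be arbitrarily irregular. We pass to an ultraproduct, where the informative inner products are those whose terms cancel to all orders. We then bound the probability of cancellation by the dimension. The argument borrows the intersection polynomial of Frankl & Wilson (1981) and the maximum-volume bases used by Awerbuch & Kleinberg (2008).

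Section 2 introduces trainable depth, the tasks and our main tool. Section 3 states the lower bound. Section 4 gives an algorithm that merges trainable layers. Section 5 discusses examples and limitations. All proofs are in the supplemental material that follows the references.

## 2. Trainable depth

A *network* is a finite directed acyclic graph with one output node. Its sources are the constant $1$ and the coordinates of a feature map $\Phi(x)$, which is arbitrary and may have any dimension. Every other node takes a weighted sum of its predecessors and may then apply a ReLU. Each edge weight is either a frozen real number or one of the trainable parameters $\vartheta_1,\dots,\vartheta_P$. Parameters may be shared between edges. The predicted label is the sign of the output.

The *trainable depth* is the largest number of trainable edges on a directed path. A ReLU unit is *downstream* if some path to it contains a trainable edge. This model includes convolutions, residual connections, max-pooling, inference-time batch normalization, ReLU adapters and low-rank updates.

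Suppose the trainable depth is $k$, and fix which downstream units are active. Each pre-activation is then a polynomial of degree at most $k$ in $\vartheta$. It can be written as

$$\langle a(\vartheta),b(x)\rangle,\qquad a(\vartheta),\,b(x)\in\mathbb R^R,\qquad R=\binom{P+k}{k},\tag{1}$$

where $a(\vartheta)$ lists the monomials. Only $b$ depends on the unit and the activation pattern.

We now define the tasks. Fix $n\ge h\ge1$ and put $N=\binom nh$. Let $\mathcal P_m$ be the polynomials of degree at most $m$ in $\sigma\in\mathbb R^2$, identified with their coefficient vectors. A task is

$$\theta=(u_i,y_i)_{i\le n},\qquad u_i\in\mathbb R^2,\quad y_i\in\mathcal P_{h-1}.$$

An input is $x=(\alpha,q)$, where $\alpha$ is an $h$-subset of $\{1,\dots,n\}$ and $q\in\mathcal P_h$. Its label is the sign of

$$F_\theta(x)=q(s_\alpha)+y_\alpha(s_\alpha),\qquad s_\alpha=\sum_{i\in\alpha}u_i,\quad y_\alpha=\sum_{i\in\alpha}y_i.$$

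For $g\in\mathcal P_{h-1}^2$, the input

$$x_\alpha(\theta,g)=\big(\alpha,\;-y_\alpha(\sigma)-\langle g(\sigma),\sigma-s_\alpha\rangle\big)\tag{2}$$

lies on the decision boundary of $\theta$. Draw $\theta$ and $g$ with all coordinates uniform on $[-1,1]$, and draw $\alpha$ and $Y\in\{\pm1\}$ uniformly, all independently. Put $X^0=x_\alpha(\theta,g)$ and $X=X^0+Y\eta$, where adding to an input means adding to its polynomial. Then $F_\theta(X)=Y\eta$. We call $\eta>0$ the margin.

The next theorem shows that the signs of many low-dimensional inner products can usually be predicted from a bounded amount of information about the task.

**Theorem 2.1** (sign queries)**.** *Fix $n\ge h\ge 1$.*

*(i) For all $R,Q\ge1$ and $\varepsilon>0$ there are an integer $T$ and $\eta_0>0$ with the following property. For all $\eta\le\eta_0$ and all Borel maps $a,b_1,\dots,b_Q$ into $\mathbb R^R$, there are Borel maps $\kappa$, with at most $T$ values, and $\psi$ such that*

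$$\Pr\Big\{\big(\operatorname{sign}\langle a(\theta),b_j(X)\rangle\big)_{j\le Q}\ne\psi(\kappa(\theta),X)\Big\}\le\frac RN+\varepsilon.$$

*(ii) For each fixed $T$, the supremum of $\Pr\{\psi(\kappa(\theta),X)=Y\}$ over Borel maps $\psi$ and $T$-valued Borel maps $\kappa$ tends to $1/2$ as $\eta\to0$.*

**Remark 2.2.** The term $R/N$ does not grow with the number $Q$ of queries. This is what allows frozen layers above the trainable ones. The term is also nearly optimal, because $F_\theta(x)$ is an inner product of dimension $O(h^2)$ for each fixed $\alpha$.

## 3. The cost of freezing layers

We model layer selection by letting each task choose one of $J$ candidate networks. The candidates may be different cut-offs of one pre-trained model, different sets of trainable weights, or unrelated models.

**Assumption 1** (Budget)**.** *Each of the $J$ candidates has at most $P$ trainable parameters, trainable depth at most $k$, and at most $U$ downstream ReLU units.*

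Nothing is assumed about the feature maps or the sizes of the weights.

**Theorem 3.1** (specific layers are unavoidable)**.** *For all $n\ge h\ge1$ and $U,J\ge1$, there is a finite family of binary classification tasks, with a prior on it, that has the following properties. Each task is a finitely supported distribution of labeled inputs.*

*(i) One network, with at most $3nh^2$ trainable parameters, trainable depth $h$ and $O(nh^2)$ ReLU units, solves every task without error for suitable parameter values.*

*(ii) For all $P,k$ and all candidates satisfying Assumption 1,*

$$\mathbb E_{\mathrm{task}}\Big[\max_{\text{candidate},\ \vartheta}\ \text{accuracy}\Big]\le\frac12+\frac{2\binom{P+k}{k}}{\binom nh}.$$

The family is fixed before the candidates, so the bound holds after any amount of pre-training on it. The maximum is taken separately for each task, so the bound also covers every selection rule and every optimizer.

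## 4. Merging of trainable layers

The matching construction rests on the identity $m\,\mathrm{ReLU}(z)=\mathrm{ReLU}(mz)$ for $m\ge0$. It lets a nonnegative weight move backward through frozen layers and merge with earlier weights.

---

**Algorithm 1** Merging $t$ trainable layers into one

1. Write $\vartheta_i=\vartheta_i^+-\vartheta_i^-$, using linear nodes and frozen signs. There are now $2P$ nonnegative parameters.
2. Let $\ell(v)$ be the largest number of trainable edges on a path to node $v$. Assign $v$ to block $\lceil\ell(v)/t\rceil$. Keep block $0$ unchanged, and write $(v,1)=v$ for its nodes.
3. For $v$ in block $i\ge1$, create a copy $(v,m)$ for each monomial $m$ in the parameters with $\deg m\le it-\ell(v)$.
4. For each copy $(v,m)$ and each edge $v'\to v$, write $m$ times the edge weight as $c\,m'$, where $c$ is frozen and $m'$ is a monomial.
5. If $v'$ is in the same block as $v$, connect $(v',m')$ to $(v,m)$ with frozen weight $c$. Otherwise connect $(v',1)$ to $(v,m)$ through a new trainable parameter, with intended value $m'$, followed by the frozen weight $c$. Equal monomials share one parameter.

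---

**Theorem 4.1** (exact merging)**.** *Take a network with $P$ parameters and trainable depth $h$. Let $1\le k\le h$ and $t=\lceil h/k\rceil$. Algorithm 1 returns a network of trainable depth at most $k$, with at most $\binom{2P+t}{t}$ parameters, that computes every function the original network computes. The number of ReLU units grows by at most the factor $\binom{2P+t}{t}$.*

**Corollary 4.2.** *Take the tasks of Theorem 3.1, with $U$ sufficiently large in terms of $n$ and $h$. For $1\le k\le h$, let $P_k$ be the least $P$ for which average accuracy $3/4$ is attainable under Assumption 1. Then*

$$\tfrac18\,(n/h)^{h/k}-1\;\le\;P_k\;\le\;(7nh^2)^{\lceil h/k\rceil}.$$

*In particular, $P_k=\Theta(n^{h/k})$ when $h$ is fixed and $k$ divides $h$.*

## 5. Examples and limitations

### 5.1. Three regimes

The following statements concern the tasks of Corollary 4.2.

*One trainable layer.* For fixed $h$, training one layer at any position requires $\Theta(n^h)$ parameters, whereas $O(n)$ parameters spread over $h$ layers suffice.

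*One layer fewer.* For fixed $h\ge2$, trainable depth $h-1$ requires $\Omega(n^{h/(h-1)})$ parameters. Thus every trainable layer counts, however many frozen layers are added within the size bound.

*Polynomial budgets.* Let $n=h^2$, so that $3h^4$ parameters suffice at trainable depth $h$. For fixed $c\ge1$, a budget of $h^{4c}$ parameters requires $k\ge(1-o(1))\,h/(4c)$. A constant fraction of the layers must remain specific.

### 5.2. Limitations

The margin must depend on $U$. For fixed $\eta$, a frozen ReLU network of size polynomial in $n$, $h$ and $\log(1/\eta)$ can receive $\theta$ as biases and multiply accurately enough (Yarotsky, 2017). Theorem 3.1 therefore concerns budgets that do not grow with the required precision. Our proof uses compactness and gives no explicit margin.

Attention and smooth activations are allowed inside $\Phi$, but not above a trainable weight. The input distribution varies with the task. Finally, the exact exponent remains open when $k$ does not divide $h$.

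## References

Anonymous. Selection of general convolutional layers with projection correlation. Manuscript submitted to ICML, n.d.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.

Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

Bindua, R., Hatami, H., Karimi, H., and Robere, R. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

Bun, M. and Juvekar, M. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

Chornomaz, B., Moran, S., and Waknine, T. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. *COLT*, 2016.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

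Frankl, P. and Wilson, R. M. Intersection theorems with geometric consequences. *Combinatorica*, 1981.

Giannou, A., Rajput, S., and Papailiopoulos, D. The expressive power of tuning only the normalization layers. *COLT*, 2023.

He, X., Lao, H., Lu, X., and Zhang, S. Phase transition from random features to fully trainable networks. arXiv:2610.31663, 2026.

Houlsby, N. et al. Parameter-efficient transfer learning for NLP. *ICML*, 2019.

Hu, E. J. et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

Lee, Y. et al. Surgical fine-tuning improves adaptation to distribution shifts. *ICLR*, 2023.

Raz, R. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 2010.

Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

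Shoup, V. and Smolensky, R. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 1996.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

Yosinski, J., Clune, J., Bengio, Y., and Lipson, H. How transferable are features in deep neural networks? *NIPS*, 2014.

Zeng, Y. and Lee, K. The expressive power of low-rank adaptation. *ICLR*, 2024.

Zhu, L., Xu, K., Li, R., and Zhong, W. Projection correlation between two random vectors. *Biometrika*, 2017.

# Supplemental material

Throughout, $\mathcal U$ and $\mathcal V$ are nonprincipal ultrafilters on $\mathbb N$, used for the indices $\nu$ and $m$ respectively. A statement holds for "most" indices if it holds on a member of the ultrafilter. Densities are taken with respect to Lebesgue measure, times counting measure for $\alpha$.

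## A. Geometry of the tasks

We repeatedly use a consequence of the $L^1$-continuity of translations, which we call the *translation principle*. Let a random vector have a density, and shift one block of its coordinates by an amount that does not depend on that block and tends to zero. Then any real Borel function of the vector changes by $o(1)$ in probability. If a Borel function takes countably many values once the other coordinates are fixed, it is unchanged with probability tending to one.

Every polynomial in $\mathcal P_h$ that vanishes at $s$ has the form $\langle g(\sigma),\sigma-s\rangle$ with $g\in\mathcal P_{h-1}^2$.

**Lemma A.1.** *The input $X^0$ has a density conditionally on $u=(u_i)$. If $\theta,\theta'$ are drawn independently from the conditional law of the task given $X^0$, then $(\theta,\theta')$ has a density.*

*Proof.* Fix $\alpha$, and let $q$ be the polynomial of $X^0$. Use coordinates $\theta=(c,\bar\theta)$, where $c$ is the constant coefficient of $y_\alpha$ and $\bar\theta$ contains $u$. For fixed $\bar\theta$, the affine map $(c,g)\mapsto q$ is onto $\mathcal P_h$. So $(\bar\theta,q)$ has a density, which proves the first claim. It follows that $(\bar\theta,\bar\theta',q)$ has a density.

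Almost surely $s_\alpha\ne s'_\alpha$. Hence $(q(s_\alpha),q(s'_\alpha))$ has a density given $(\bar\theta,\bar\theta')$. The boundary equation shows that $c+q(s_\alpha)$ is a function of $\bar\theta$, and likewise for $c'$. This proves the second claim. ∎

**Lemma A.2.** *Let $\varphi_\nu,\psi_\nu$ be uniformly bounded functions of tasks and inputs respectively, with weak-∗ limits $\varphi,\psi$ along $\mathcal U$. For any real $\eta_\nu\to0$,*

$$\lim_{\mathcal U}\mathbb E\,\varphi_\nu(\theta)\psi_\nu(X^0+\eta_\nu)=\mathbb E\,\varphi(\theta)\psi(X^0).$$

*Proof.* Put $d_\nu=\varphi_\nu-\varphi$. By Cauchy–Schwarz, the square of $\mathbb E\,d_\nu(\theta)\psi_\nu(X^0+\eta_\nu)$ is at most a constant times $\mathbb E\,d_\nu(\theta)d_\nu(\theta')$. This tends to zero, because the density of $(\theta,\theta')$ is an $L^1$-limit of finite sums of product functions.

The remaining term equals $\int\psi_\nu(x)\varrho(x-\eta_\nu)\,dx$ for a fixed integrable function $\varrho$. It converges to $\int\psi\varrho$. ∎

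## B. Types and cancellation

Let $K=\mathbb R^{\mathbb N}/\mathcal U$, an ordered field. We use two standard facts. By Łoś's theorem, a first-order statement holds in $K$ exactly when it holds in $\mathbb R$ for most $\nu$. By countable saturation, a countable system of inequalities has a solution in $K$ whenever all its finite subsystems do.

Write $z\lesssim z'$ if $|z|\le C|z'|$ for some positive integer $C$. Write $z\asymp z'$ if this holds in both directions, and $z\ll z'$ if $C|z|<|z'|$ for every $C$.

Fix a countable subfield $M\subset K$. The *type* of $a\in K^R$ is the sign vector $(\operatorname{sign}\langle a,e\rangle)_{e\in M^R}$. By saturation, the types form a closed subset of $\{-1,0,1\}^{M^R}$. Types of vectors in $M^R$ are dense in this set, since Fourier–Motzkin elimination solves finite linear systems over $M$. A *neighborhood* of $(a,b)$ consists of the pairs whose types agree with those of $a$ and $b$ in finitely many specified coordinates.

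A *product* is an expression $\langle a,e\rangle\langle f,b\rangle$ with $e,f\in M^R$. Call $(a,b)$ *separated* if some element of $M$ lies weakly between any two well-defined ratios

$$|\langle a,e\rangle/\langle a,e'\rangle|\quad\text{and}\quad|\langle f,b\rangle/\langle f',b\rangle|,\qquad e,e',f,f'\in M^R.$$

This is a Borel property of the two types.

Enumerate $M^R$ as $e_1,e_2,\dots$, starting with the standard basis. For $m\ge R$ define

$$W_m(a,b)=\min\Big\{\sum_{i\le m}|c_i\langle a,e_i\rangle|:\ b=\sum_{i\le m}c_ie_i,\ c_i\in K\Big\}.$$

This is a seminorm in $b$, is nonincreasing in $m$, and is at least $|\langle a,b\rangle|$. The minimum is attained on a basis drawn from $e_1,\dots,e_m$. Thus $W_m$ is the least of finitely many sums $\sum_{r\le R}|z_r|$, where the $z_r$ are products with $\sum_r z_r=\langle a,b\rangle$. We say that the pair *cancels* if $\langle a,b\rangle\ll W_m(a,b)$ for every $m$.

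**Lemma B.1.** *On separated pairs, cancellation and the relations $\lesssim$ and $\ll$ among products and the $W_m$ are Borel properties of the types. Moreover, let $(a,b)$ be separated and let $z$ be a product.*

*(i) If the pair does not cancel, then $\operatorname{sign}\langle a,b\rangle$ is constant on a neighborhood. If also $z\lesssim\langle a,b\rangle$, then some bound $|z|\le C|\langle a,b\rangle|$ holds on a neighborhood.*

*(ii) If the pair cancels, each inequality $C|\langle a,b\rangle|<W_m$ holds on a neighborhood. So does each inequality $C|\langle a,b\rangle|<|z|$, provided $W_m\lesssim z$ for some $m$.*

*Proof.* The types determine the sign of each product. Comparing the absolute values of two nonzero products amounts to comparing a ratio for $a$ with a ratio for $b$. The positions of these ratios relative to a separating element of $M$ decide the comparison, and these positions are determined by finitely many coordinates of the types.

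Now take a finite vector $\mathbf z$ of products, and compare its entries with rational multiples of its largest entry. For every real $\gamma>0$ we obtain a neighborhood on which either $\mathbf z$ remains zero or $\mathbf z/\|\mathbf z\|_\infty$ changes by at most $\gamma$. Apply this to the products of each basis, together with $z$. All the assertions follow. ∎

**Lemma B.2.** *In a finite list of $R$-dimensional vectors over an ordered field, all but at most $R$ are combinations of at most $R$ others, with coefficients in $[-1,1]$.*

*Proof.* Choose from the list a basis of its span with the largest absolute determinant, and apply Cramer's rule. ∎

For a separated cancelling pair, call $f\in M^R$ *adapted* if, for infinitely many $m$, there is $e\in M^R$ with $W_m\asymp\langle a,e\rangle\langle f,b\rangle$. For adapted $f$, put

$$S(a,b;f)=\{e\in M^R:\ W_m(a,b)\lesssim\langle a,e\rangle\langle f,b\rangle\text{ for some }m\}.$$

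These notions are Borel in the types. Since $W_m>0$, we have $\langle f,b\rangle\ne0$, and $\langle a,e\rangle\ne0$ for every $e\in S(a,b;f)$.

**Lemma B.3.** *Suppose $(a,b_i)$ is separated and cancels for $i=1,\dots,R^2+1$. Then $S(a,b_i;f)=S(a,b_{i'};f')$ for some $i\ne i'$ and some adapted $f,f'$.*

*Proof.* Call nonzero $z,z'$ equivalent if $z\asymp cz'$ for some $c\in M$. The nonzero values $\langle a,e\rangle$ fall into at most $R$ classes. Indeed, any $R+1$ vectors in $M^R$ are dependent over $M$, and the two largest terms of a vanishing sum are comparable. The same holds for each $b_i$. Hence, for most $m$,

$$W_m(a,b_i)\asymp c_{i,m}\langle a,\bar e_i\rangle\langle f_i,b_i\rangle,\qquad c_{i,m}\in M,$$

where $f_i$ is adapted and $\bar e_i$ is one of $R$ fixed representatives.

Some $R+1$ indices share the same $\bar e_i$, and their vectors $b_i$ are dependent over $K$. By the triangle inequality, two of these indices satisfy $W_m(a,b_i)\asymp zW_m(a,b_{i'})$ for most $m$, with one fixed $z\in K$. So $c_{i,m}/c_{i',m}$ is comparable to one fixed element of $M$ for most $m$. After rescaling $f_i$ by that element,

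$$W_m(a,b_i)/\langle f_i,b_i\rangle\asymp W_m(a,b_{i'})/\langle f_{i'},b_{i'}\rangle$$

for most $m$. Monotonicity in $m$ now gives equality of the two sets. ∎

## C. The probability of cancellation

**Proposition C.1.** *Let $A(\theta)$ and $B_1(x),\dots,B_Q(x)$ be Borel maps into the space of types. Suppose each pair $(A(\theta),B_j(X^0))$ is almost surely separated. Suppose also that, for Lebesgue-almost every $(\theta,x)$, each pair $(A(\theta),B_j(x))$ is separated and does not cancel. Then*

$$\Pr\{(A(\theta),B_j(X^0))\text{ cancels for some }j\}\le R/N.$$

*Proof.* We may assume $N\ge2$. The idea is to arrange $N$ tasks and $N$ inputs so that only the off-diagonal pairs lie on a decision boundary. More than $R$ cancellations will then contradict linear dependence in dimension $R$.

**Step 1: tags.** Put $S_{j,f}(\theta,x)=S(A(\theta),B_j(x);f)$ when the pair is separated and cancels and $f$ is adapted. Put $S_{j,f}(\theta,x)=*$ otherwise. Call $(j,f)$ *stable* at $(\theta,x)$ if $S_{j,f}(\theta,x)$ differs from $*$ and is an atom of the law of $S_{j,f}(\theta,x_\alpha(\theta,g))$. Here $\theta$ is fixed and $(\alpha,g)$ is random.

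Almost every cancelling pair $(A(\theta),B_j(X^0))$ has a stable $(j,f)$. Otherwise, with positive probability, $R^2+1$ inputs drawn independently given $\theta$ would all cancel and have none. By Lemma B.3, two of them would share a value of $S$. But a value that is not an atom has probability zero of matching an independent value.

The *tag* of $(\theta,x)$ is its first stable $(j,f)$ in a fixed enumeration, or is empty if there is none. Let $S(\theta,x)$ be the corresponding set. For fixed $\theta$, the tag and this set take only countably many values.

Draw $(\theta,g)$, write $x_\alpha=x_\alpha(\theta,g)$, and let $I$ be the set of $\alpha$ with a nonempty tag $(j_\alpha,f_\alpha)$. It suffices to prove $\mathbb E|I|\le R$.

**Step 2: the configuration.** Put $w_i=y_i-\langle g,u_i\rangle\in\mathcal P_{h-1}$. The vector $(u,w,g)$ has a density. By (2), the polynomial of $x_\alpha$ is

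$$-\sum_{i\in\alpha}w_i(\sigma)-\langle g(\sigma),\sigma\rangle,$$

which does not involve $u$. Let $\theta(u')$ be the task with coordinates $(u',w,g)$, and put $S_\alpha(u')=S(\theta(u'),x_\alpha)$.

For $\Delta>0$ and an $h$-subset $\beta$, obtain $u^\beta$ from $u$ by adding $(\Delta,0)$ to each $u_i$ with $i\in\beta$. Write $\theta^\beta=\theta(u^\beta)$. Independently draw $\lambda_2,\tau_0,\dots,\tau_L$ uniformly from $[0,1]$, and put $\lambda=(1,\lambda_2)$. For $\delta>0$ and $1\le l\le L$, define

$$\pi_\alpha(\sigma)=\prod_{r=0}^{h-1}\big(\langle\lambda,\sigma-s_\alpha\rangle-r\Delta\big),\qquad x_\alpha^l=x_\alpha+\delta(\tau_l-\tau_0)\pi_\alpha.$$

These inputs depend on $u$ only through $u\lambda=(\langle u_i,\lambda\rangle)_{i\le n}$.

Under $\theta^\beta$, the point $s_\alpha$ becomes $s_\alpha^\beta=s_\alpha+(|\alpha\cap\beta|\Delta,0)$. So $\pi_\alpha(s_\alpha^\beta)=0$ exactly when $\alpha\ne\beta$.

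Let $\delta\to0$ first and then $\Delta\to0$. The following statements hold simultaneously with probability tending to one.

- **(a)** For all $\alpha,\beta$, the pairs $(\theta^\beta,x_\alpha)$ and $(\theta,x_\alpha)$ have the same tag.
- **(b)** For $\alpha\ne\beta$ and all $l$, the pairs $(\theta^\beta,x_\alpha^l)$ and $(\theta^\beta,x_\alpha)$ have the same tag and the same set $S$.
- **(c)** For all $\beta,j,l$, the pair $(A(\theta^\beta),B_j(x_\beta^l))$ is separated and does not cancel.

Statement (a) is the translation principle applied to $u$. For (b), factor $\pi_\alpha=\langle\lambda,\sigma-s_\alpha^\beta\rangle\tilde\pi$. Then

$$x_\alpha^l=x_\alpha\big(\theta^\beta,\;g-\delta(\tau_l-\tau_0)\tilde\pi\lambda\big),$$

and the principle applies to $g$ with $\theta^\beta$ fixed. For (c), fix $\theta^\beta$ and $\lambda$. Since $\pi_\beta(s_\beta^\beta)\ne0$, the affine map from $(g,\tau_l-\tau_0)$ to the polynomial of $x_\beta^l$ is onto $\mathcal P_h$. Thus $(\theta^\beta,x_\beta^l)$ has a density, and (c) holds almost surely.

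Call this event $\mathcal G$. On $\mathcal G$, statements (a) and (b) also show that $\langle f_\alpha,b\rangle\ne0$ whenever $\alpha\in I$ and $b$ has type $B_{j_\alpha}(x_\alpha^l)$. We write $\hat b=b/\langle f_\alpha,b\rangle$.

**Step 3: exceptional indices.** Work on $\mathcal G$ and fix $\beta\in I$. Let $a$ have type $A(\theta^\beta)$, and let $b^l$ have type $B_{j_\beta}(x_\beta^l)$, with $x_\beta^0=x_\beta$. Call $\beta$ *exceptional* if

$$\langle a,\hat b^l\rangle\ll\langle a,e\rangle\qquad\text{for all }1\le l\le L\text{ and }e\in S_\beta(u^\beta).$$

By (c) and Lemma B.1, this is a Borel event that depends only on the types. We claim that its probability is at most $R/(L+1)+o(1)$.

Suppose $\beta$ is exceptional. By (c), $W_m(a,b^l)\lesssim\langle a,b^l\rangle$ for all $l\ge1$ and all large $m$. By (a) and adaptedness, there are arbitrarily large $m$ with $W_m(a,\hat b^0)\asymp\langle a,e\rangle$ for some $e\in S_\beta(u^\beta)$. For such an $m$,

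$$W_m(a,\hat b^l)\ll W_m(a,\hat b^0)\qquad(1\le l\le L).$$

So $\hat b^0$ is not a combination of the other vectors with coefficients in $[-1,1]$.

Fix the tag $(j,f)$ and one representative of each type. By Lemma B.2, in any tuple of $L+1$ inputs at most $R$ positions can have this last property. On the event that $\beta$ has tag $(j,f)$, the variables $(x_\beta,s_\beta,\lambda)$ have a density, by Lemma A.1. Write

$$x_\beta^l=\tilde x+\delta\tau_l\pi_\beta\quad(0\le l\le L),\qquad\tilde x=x_\beta-\delta\tau_0\pi_\beta.$$

As $\delta\to0$, the joint law of $(\tilde x,s_\beta,\lambda,\tau)$ on this event converges in total variation to that of $(x_\beta,s_\beta,\lambda,\tau)$. Hence the law of $(x_\beta^l)_{0\le l\le L}$ is within $o(1)$ of an exchangeable measure.

The set of tuples produced by the exceptional event is analytic, hence measurable. Any tuple lies in at most $R$ of the $L+1$ images of this set under the swaps of position $0$ with position $l$. Its exchangeable measure is therefore at most $R/(L+1)$ times the probability of the tag. Summing over tags, with dominated convergence, proves the claim.

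**Step 4: a linear relation defines an order.** Fix $\gamma>0$. Restrict to a finite set of tags that contains those of all the pairs $(\theta,x_\alpha)$ with probability at least $1-\gamma$.

Condition on $(w,g,\lambda,u\lambda,\tau)$, which fixes every $x_\alpha^l$. A *selection* consists of $R+1$ indices $\beta$, each with a tag $(j_\beta,f_\beta)$ from the finite set and a value $l_\beta$, such that $f_\beta$ does not vanish on the type $B_{j_\beta}(x_\beta^{l_\beta})$. The number of selections is bounded independently of $\Delta$ and $\delta$.

For each selection, choose $b_\beta^{(m)}\in M^R$ whose types converge to $B_{j_\beta}(x_\beta^{l_\beta})$ and on which $f_\beta$ does not vanish. Choose nontrivial relations

$$\sum_\beta c_\beta^{(m)}\,\hat b_\beta^{(m)}=0,\qquad c_\beta^{(m)}\in M.\tag{3}$$

These choices depend only on the conditioned variables. Let $I'$ be the nonempty set of $\beta$ with $c_\beta^{(m)}\ne0$ for most $m$.

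Let $u'$ be a position at which the relevant tags are nonempty, and let $a$ have type $A(\theta(u'))$. For $\alpha,\beta\in I'$, write $\beta\prec_{u'}\alpha$ if there is $e\in S_\beta(u')$ such that, for every $e'\in S_\alpha(u')$ and every $C$,

$$C\,|c_\beta^{(m)}\langle a,e\rangle|<|c_\alpha^{(m)}\langle a,e'\rangle|\quad\text{for most }m.\tag{4}$$

For fixed $u'$, this relation is transitive and irreflexive.

Suppose that $\mathcal G$ holds and that $I$ has $R+1$ nonexceptional members. Select them with their tags, each with an $l_\beta$ witnessing that it is not exceptional. Choose $\beta\in I'$ maximal for $\prec_u$, and let $a$ have type $A(\theta^\beta)$.

By Lemma B.1(i), there are $e\in S_\beta(u^\beta)$ and $C_0$ such that $|\langle a,e\rangle|\le C_0|\langle a,\hat b_\beta^{(m)}\rangle|$ for all large $m$. By (3), some $\alpha\in I'\setminus\{\beta\}$ satisfies

$$|c_\beta^{(m)}\langle a,\hat b_\beta^{(m)}\rangle|\le R\,|c_\alpha^{(m)}\langle a,\hat b_\alpha^{(m)}\rangle|$$

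for most $m$. By (b) and Lemma B.1(ii), for each $e'\in S_\alpha(u^\beta)$ and each $C$ we have $C|\langle a,\hat b_\alpha^{(m)}\rangle|<|\langle a,e'\rangle|$ for all large $m$. Combining the three inequalities gives

$$\beta\prec_{u^\beta}\alpha,\qquad\text{whereas}\qquad\beta\not\prec_u\alpha.\tag{5}$$

**Step 5: the order rarely changes.** Enumerate $M$ as $\mu_1,\mu_2,\dots$, and put $[z]=\sum_{i:\,\mu_i<z}2^{-i}$ for $z\in K$. Whether $|c_\beta^{(m)}/c_\alpha^{(m)}|<z$ for most $m$ depends monotonically on the set $\{\mu\in M:\mu<z\}$. It is therefore equivalent to $[z]\in H$, where $H$ is a half-line $(\rho_0,\infty)$ or $[\rho_0,\infty)$. This half-line depends only on the selection, on $\alpha,\beta$, and on the conditioned variables. Define

$$\rho(u')=\sup_{e\in S_\beta(u')}\ \inf_{e'\in S_\alpha(u'),\,C\ge1}\left[\frac{|\langle a,e'\rangle|}{C|\langle a,e\rangle|}\right],$$

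with $\rho(u')=0$ if either tag is empty. This is a Borel function of $(u',w,g)$ alone.

The relation $\beta\prec_{u'}\alpha$ holds if $\rho(u')>\rho_0$ and fails if $\rho(u')<\rho_0$. If $\rho(u')=\rho_0$, its truth value is one of two Borel bits, obtained by substituting $(\rho(u'),\infty)$ or $[\rho(u'),\infty)$ for $H$. By the translation principle, these bits agree at $u$ and $u^\beta$ with probability tending to one. When they agree, (5) forces

$$\rho(u)\ne\rho(u^\beta),\quad\text{with }\rho_0\text{ weakly between them}.\tag{6}$$

We show that the conditional probability of (6), maximized over $\rho_0$, tends to zero in mean. Fix $(w,g)$, and let $\mathcal A$ be the set of atoms of the law of $\rho(u)$.

For all but countably many $\lambda$, the law of $\rho(u)$ given $u\lambda$ almost surely has no atoms outside $\mathcal A$. To see this, enumerate the conditional atoms as Borel functions of $u\lambda$. Let $E_\lambda$ be the event that $\rho(u)$ is one of them and is not in $\mathcal A$. For $\lambda\ne\lambda'$, the pair $(u\lambda,u\lambda')$ has a density, so its law is absolutely continuous with respect to a product measure. Under a product measure, a function of the first variable can equal a function of the second only at countably many values, apart from a null event. Thus on $E_\lambda\cap E_{\lambda'}$ the value $\rho(u)$ almost surely lies in a countable set disjoint from $\mathcal A$, and this intersection is null. Only countably many almost disjoint events can have positive probability.

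The translation principle gives

$$\Pr\{\rho(u)\in\mathcal A,\ \rho(u^\beta)\ne\rho(u)\}\to0,\qquad\Pr\{|\rho(u^\beta)-\rho(u)|>\xi\}\to0$$

for every $\xi>0$. Outside these two events, (6) implies $\rho(u)\notin\mathcal A$ and $|\rho(u)-\rho_0|\le\xi$. Since there are no conditional atoms outside $\mathcal A$, the conditional probability of this tends to zero as $\xi\to0$, uniformly in $\rho_0$. Dominated convergence proves the assertion about (6).

**Step 6: conclusion.** Take a union bound over the finitely many selections and pairs $\alpha,\beta$. With probability at least $1-\gamma-o(1)$, the event $\mathcal G$ holds and $I$ has at most $R$ nonexceptional members. Together with Step 3, this gives

$$\mathbb E|I|\le R+\frac{NR}{L+1}+N\gamma.$$

Let $L\to\infty$ and $\gamma\to0$. ∎

## D. Proof of Theorem 2.1

**Part (ii).** Take any sequence $\eta_\nu\to0$ and any $\kappa_\nu,\psi_\nu$. We may assume that $\psi_\nu$ takes values in $\{\pm1\}$. Apply Lemma A.2 to $\mathbf 1\{\kappa_\nu=i\}$ and $\psi_\nu(i,\cdot)$, for each value $i$. The shifts $+\eta_\nu$ and $-\eta_\nu$ give the same limit. Hence $\mathbb E\,Y\psi_\nu(\kappa_\nu(\theta),X)\to0$ along $\mathcal U$. Since the sequence was arbitrary, (ii) follows.

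**Part (i).** Suppose the claim fails. Then for each $\nu$ there are $\eta_\nu\le1/\nu$ and maps $a_\nu,b_{j,\nu}$ for which every $\kappa$ with at most $\nu$ values, and every $\psi$, err with probability greater than $R/N+\varepsilon$. Fix reference probability measures with everywhere positive densities on tasks and on inputs, and extend the maps to these whole spaces.

*Choice of $M$.* Fix $j$, $\nu$, a task $\theta$ and $d+1$ inputs, and write $a=a_\nu(\theta)$. Apply Lemma B.2 to the vectors $b/\langle a,b\rangle$ for which $\langle a,b\rangle\ne0$, where $b$ ranges over the values of $b_{j,\nu}$ at these inputs. Apply it separately to the vectors with $\langle a,b\rangle=0$. All but $2R$ of the vectors then have a representation by the others of the form

$$b=\sum_ic_ib_i,\qquad\sum_i|c_i\langle a,b_i\rangle|\le R\,|\langle a,b\rangle|.\tag{7}$$

By symmetry and averaging, there are $d$ fixed vectors $b_i$ for which (7) holds with probability at least $1-2R/(d+1)$ under the product of the reference measures. As $\nu$ varies, they define vectors in $K^R$.

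Choose a countable field $M$ containing the coordinates of these vectors for all $j$ and $d$. Fix a representing sequence for each element of $M$. We also require the following closure property. For all $e,e'\in M^R$, the field contains the sequences of reference quantiles, at every rational level in $(0,1)$, of

$$|\langle a_\nu(\theta),e_\nu\rangle/\langle a_\nu(\theta),e'_\nu\rangle|,$$

where an undefined ratio is set to zero. Countably many rounds of adjoining elements achieve this.

*Passage to the limit.* Let $A_\nu(\theta)=(\operatorname{sign}\langle a_\nu(\theta),e_\nu\rangle)_{e\in M^R}$, and define $B_{j,\nu}(x)$ likewise. Take weak-∗ limits along $\mathcal U$ of the indicators that $A_\nu$, or $(B_{j,\nu})_j$, lies in a given cylinder set. These limits define probability kernels. By Łoś's theorem, they are supported on types.

Represent the kernels by Borel maps $A(\theta,\omega)$ and $B_j(x,\omega')$, with independent uniform variables $\omega,\omega'$. By Lemma A.2, the law of $(A_\nu(\theta),(B_{j,\nu}(X))_j)$ converges along $\mathcal U$ to that of

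$$\big(A(\theta,\omega),\,(B_j(X^0,\omega'))_j\big).$$

The corresponding convergence also holds under the product of the reference measures.

*Separation.* Call the set of elements of $K\setminus M$ that induce a given cut of $M$ a *gap*. If a pair is not separated, a ratio for $A$ and a ratio for $B_j$ lie in the same gap. Under the reference law, each ratio for $A$ gives every gap probability zero. Indeed, for each integer $C$, the gap lies in an open interval between consecutive quantiles at levels in $C^{-1}\mathbb Z$, or in one of the two tails. Each of these has probability at most $1/C$. So pairs are almost surely separated under the product law.

Suppose separation failed with positive probability at $(\theta,X^0)$. Draw two copies of $(\theta,\omega)$ independently given $(X^0,\omega')$. With positive probability, some fixed ratio would lie in the same gap for both copies. By Lemma A.1, their joint law is absolutely continuous with respect to the product of the reference laws, under which this event is null. This is a contradiction.

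*No cancellation under the product law.* Fix $j$ and $d$, and take $m$ so large that $e_1,\dots,e_m$ include the $d$ vectors in (7). By Lemma B.1(ii), the separated cancelling pairs are covered by cylinders on which $R|\langle a,b\rangle|<W_m(a,b)$. By Łoś's theorem, (7) fails on any finite union of these cylinders for most $\nu$. Their union therefore has limiting probability at most $2R/(d+1)$. Let $d\to\infty$.

*Conclusion.* By Fubini's theorem, Proposition C.1 applies for almost every $(\omega,\omega')$. So, with limiting probability at least $1-R/N$, all $Q$ pairs are separated and none cancels. By Lemma B.1(i), this event is covered by cylinders on which all $Q$ signs are constant. Finitely many of them cover probability at least $1-R/N-\varepsilon/2$.

By Łoś's theorem, the same cylinders determine the real signs for most $\nu$. Let $\kappa(\theta)$ list the finitely many coordinates of $A_\nu(\theta)$ that they involve, and let $\psi$ output the corresponding signs. The number of values of $\kappa$ does not depend on $\nu$, and the error is less than $R/N+\varepsilon$ for most $\nu$. This contradicts the choice of the sequence. ∎

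## E. Proofs of the remaining results

**Proof of Theorem 3.1.** Only values $R=\binom{P+k}{k}<N$ need consideration. Put

$$Q=J(U+1)2^U,\qquad\varepsilon=\frac1{2N}.$$

Choose $\eta\le1$ so that Theorem 2.1(i) holds for all these $R$ with a common $T$. Decrease $\eta$ so that the supremum in Theorem 2.1(ii), for $JT$ values, is at most $1/2+\varepsilon$.

Round $\theta$ and the coefficients of $X$ to a grid so fine that $F$ changes by less than $\eta$. The tasks are the rounded values of $\theta$, with the induced prior. Each task carries the conditional law of the rounded input and of $Y$. There are finitely many tasks and inputs, and $Y$ remains the sign of $F$.

(i) Let $c_\mu$ be the coefficient of $\sigma_1^{\mu_1}\sigma_2^{\mu_2}$ in $q+y_\alpha$. Put $r_\mu=c_\mu$ when $|\mu|=h$. For $|\mu|<h$, use the Horner recursion

$$r_\mu=c_\mu+s_{\alpha,1}\,r_{\mu+(1,0)}+\mathbf 1\{\mu_1=0\}\,s_{\alpha,2}\,r_{\mu+(0,1)}.$$

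Then $r_{(0,0)}=F_\theta(x)$.

Encode $\alpha$ by its indicator bits $\alpha_i$. All the $r_\mu$ are bounded in absolute value by some $\Gamma$ on the finite set of tasks and inputs. So one frozen ReLU unit computes

$$\alpha_ir_\mu=\mathrm{ReLU}\big(r_\mu+\Gamma(2\alpha_i-1)\big)-\Gamma\alpha_i.$$

Each step of the recursion is a sum of these values, the bits $\alpha_i$ and a coefficient of $q$, with coordinates of $\theta$ as the trainable weights. The trainable depth is $h$. There are $n(2+h(h+1)/2)\le3nh^2$ parameters and $O(nh^2)$ ReLU units.

(ii) For each task, choose an optimal candidate and optimal parameters. These exist because accuracy takes finitely many values. Let $a(\theta)$ be the vector of monomials of degree at most $k$ in the chosen parameters.

Let $b_1,\dots,b_Q$ list the maps in (1), over all candidates, all activation patterns, and all downstream units together with the output. Composing with the rounding makes every map Borel. The chosen candidate and the $Q$ signs determine the true activation pattern, one unit at a time in topological order. They therefore determine the prediction.

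By Theorem 2.1(i), the prediction agrees with a function of $X$, $\kappa(\theta)$ and the index of the candidate, except with probability $R/N+\varepsilon$. That function has accuracy at most $1/2+\varepsilon$. The average accuracy is thus at most

$$\frac12+\frac RN+2\varepsilon\le\frac12+\frac{2R}{N}.\qquad∎$$

**Proof of Theorem 4.1.** For an edge $v'\to v$, we have $\ell(v')\le\ell(v)$, with strict inequality if the edge is trainable. Hence every copy $(v',m')$ used within a block exists. Every monomial used between blocks has degree at most $t$, and there are $\binom{2P+t}{t}$ such monomials.

Set the new parameters to their intended values. By induction in topological order and positive homogeneity, the node $(v,m)$ computes $m$ times the value of $v$. In particular, the copy of the output with $m=1$ computes the original function.

A path meets a trainable edge only on entering a new block, which happens at most $\lceil h/t\rceil\le k$ times. Each unit has at most $\binom{2P+t}{t}$ copies. ∎

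**Proof of Corollary 4.2.** By Theorem 3.1(ii), accuracy $3/4$ requires

$$(P+1)^k\ge\binom{P+k}{k}\ge\frac N8\ge\frac{(n/h)^h}{8}.$$

This gives the lower bound. For the upper bound, apply Theorem 4.1 to the network of Theorem 3.1(i). The result has at most $(6nh^2+1)^{\lceil h/k\rceil}$ parameters, and its number of units is bounded in terms of $n$ and $h$ alone. ∎
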